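# When do pessimists explore together? Cascades and their reversals in bandit environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask which groups can explore a bandit with private payoffs and public actions when priors differ and no member would explore alone. Give each agent an index: the value to her of one draw divided by its cost. Exploration in any Nash equilibrium requires the indices to sum to more than one. With short periods this is also sufficient, using schedules in which agents start at different times and stop together. Cascade equilibria, in which agents start together and stop at different times, can do unboundedly worse. I characterize when they explore and show that, among $n$ agents, the largest sum of indices at which they fail is $c\ln n+O(1)$, with $c=0.2036\ldots$. In some groups no cascade equilibrium ever tries the risky action, while another equilibrium discovers a good state with probability close to one.

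## 1 Introduction

A technology may look too doubtful for any one firm to try, and still be worth trying for an industry, since every firm benefits from a discovery. If the firms disagree about its prospects, the more sceptical ones will accept only a small share of the work. Without contracts or communication, the work has to be divided through the dates at which firms start and stop.

Narayanan (2022) studies this environment with heterogeneous priors and proposes *cascade equilibria*. Everyone starts exploring at once, and each agent quits at her own cutoff unless she has had good news. That paper suggests that these equilibria may have superior exploration properties because they delay the release of information. I examine the suggestion where cooperation matters most. Suppose nobody would explore alone. Which groups can explore together, and how many of them can do so in a cascade?

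The answers depend on an index $\phi_i\in(0,1)$, the ratio of what a draw is worth to agent $i$ to what it costs her. Exploration is possible, for some period length, exactly when $\sum_i\phi_i>1$. It can then be organized by running cascades backwards, so that pessimists join late and everybody pauses together.

Ordinary cascades are governed, within sharp constant factors, by a different statistic. This is $\max_k k\phi_k$, with agents ranked by optimism. My main result measures the loss: a sum of indices above $c\ln n+4$ guarantees an exploring cascade, whereas a sum of $c\ln n-1$ does not. The reason is that agents keep working in order to learn what the others have found. An agent who quits gives her findings away, and they can no longer motivate anyone. When the small contributions come last, every finding stays hidden until the work is done.

**Background and related literature**: Strategic experimentation goes back to Bolton and Harris (1999) and, for conclusive news, to Keller, Rady and Cripps (2005). With conclusive news, public payoffs and a common prior, exploration in discrete time ends at the single-agent cutoff (Heidhues, Rady and Strack, 2015; see also Hörner, Klein and Rady, 2022). Heidhues, Rady and Strack show that private payoffs and cheap talk can restore efficiency for optimistic priors. Brânzei and Peres (2021) study two players who observe only actions, under a general common prior.

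The closest work is Renault, Solan and Vieille (2025), who bound the amount of exploration by two alternating players with a common prior. I borrow two devices from their Section 5: punishing a deviator by playing the risky action forever, and supporting this by reading her deviation as a success. They use the first to sustain exploration past the single-agent cutoff, and one of their paths lets a player start late. What is new here is the criterion for arbitrary groups with different priors, the criterion for cascades, and the sharp comparison between them.

The sum condition has the form of Samuelson's (1954) rule, and is an instance of the eigenvalue test for Pareto improvements in Elliott and Golub (2019). Logarithmic losses from *equal* cost shares are familiar from Moulin and Shenker (2001). Cascades allow arbitrary shares, so their loss comes from timing.

## 2 Model

The game is that of Narayanan (2022). There are $n\ge2$ agents with discount factor $\delta\in(0,1)$, and the state is good or bad. In each period $t=1,2,\ldots$ each agent either *rests*, earning zero, or *draws* from the risky arm. In the good state each draw independently succeeds with probability $\pi\in(0,1)$ and has mean payoff $E_1>0$. In the bad state every draw fails and pays $-E_0<0$. Actions are public and payoffs are private. The priors $q_1\ge\dots\ge q_n>0$ on the good state are commonly known. Write
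$$\rho=1-\pi,\qquad \mu=\frac{\delta\pi}{1-\delta}.$$

If an agent has belief $p<1$, I call $x=pE_1/((1-p)E_0)$ her *odds*. Her prior odds are $\ell_i$. I measure her discounted sum of payoffs in units of $(1-p)E_0$, so a plan starting in period $t$ is worth
$$\sum_{u\ge t}\delta^{u-t}\big[x\Pr(\text{draw at }u\mid\text{good})-\Pr(\text{draw at }u\mid\text{bad})\big].$$
Drawing once and continuing only after a success is worth $x-1+\mu x$. The single-agent cutoff is thus $x=1/(1+\mu)$.

**Throughout, every agent is a pessimist:** $\ell_i<1/(1+\mu)$. For $z\in(0,1]$ define
$$\phi_i(z)=\frac{\mu\ell_i z}{1-\ell_i z},\qquad \Phi(z)=\sum_i\phi_i(z).$$
Agent $i$'s *index* is $\phi_i=\phi_i(1)$, and $\Phi=\Phi(1)$. As her prior varies, her index takes every value in $(0,1)$.

An equilibrium *explores* if someone draws with positive probability. A statement holds *with short periods* if it holds for all $\delta$ close to one when $\mu,E_0,E_1$ and the priors are fixed. The indices are then fixed too, and $\pi\to0$.

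**Definition 1.** A *schedule* is an array $a_{it}\in\{0,1\}$ with finitely many ones. Its *outcome* is that agent $i$ draws in the periods with $a_{it}=1$ until she has a success or sees an unscheduled draw, after which she draws forever. A *cascade* is a schedule in which $a_{it}=1$ exactly when $t\le\tau_i$. A *cascade equilibrium* is a weak perfect Bayesian equilibrium with the outcome of a cascade.

I allow $\tau_i=0$, although the cascades constructed below have all $\tau_i\ge1$.

An agent's draws are *disclosed* when she next rests. Along the history with no successes, let $x_t$ be agent $i$'s odds at the start of period $t$. They equal $\ell_i$ times a factor $\rho$ for each of her own past draws and each draw already disclosed by others. Let $y_t$ be $x_t$ updated for the others' disclosures in period $t$.

She can secure $\delta(x_t-y_t)/(1-\delta)$ by resting in period $t$ and drawing thereafter only if she sees an unscheduled draw in that period. Her gain from following the schedule instead is
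$$W_i(t)=a_{it}(x_t-1)+\sum_{u>t}\delta^{u-t}\big[y_t-a_{iu}-(1-a_{iu})x_u\big].\tag{1}$$

## 3 Equilibrium exploration

### 3.1 Existence of exploring equilibria

I begin with a restriction that applies to all equilibria, pure or mixed, at any period length.

**Proposition 1.** *If a Nash equilibrium explores, then $\Phi>1$.*

*Proof.* Let $\alpha_{it}$ be the probability that $i$ draws at $t$ in the bad state, and let $D_i=\sum_t\delta^{t-1}\alpha_{it}$. Run the strategies in both states with the same randomizations. Agent $i$'s action at $t$ can differ across states only if one of the draws made in the bad-state play succeeds in the good state. That draw must be her own, made by $t-1$, or another agent's, made by $t-2$. Hence
$$\Pr(i\text{ draws at }t\mid\text{good})\le\alpha_{it}+\pi\sum_{u\le t-1}\alpha_{iu}+\pi\sum_{j\ne i}\sum_{u\le t-2}\alpha_{ju}.$$
Her equilibrium payoff is nonnegative, so discounting and summing gives
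$$D_i\le\phi_i\Big(D_i+\delta\sum_{j\ne i}D_j\Big).$$
If the equilibrium explores, then $\sum_jD_j>0$. Summing over $i$ and using $\delta<1$ gives $\Phi>1$. ∎

The converse uses the following test for schedules.

**Lemma 1.** *If a Nash equilibrium has the outcome of a schedule, then $W_i(t)\ge0$ for all $i,t$. Conversely, suppose these inequalities hold, and that $a_{i1}=1$ and $W_i(1)\ge(n-1)\mu\ell_i$ for all $i$. Then a pure sequential equilibrium has the outcome of the schedule.*

*Proof.* Necessity follows from the deviation that defines $W_i(t)$.

For the converse, let successful agents always draw. Call an agent *flagged* once she has departed, in a period after her first draw, from the action prescribed to her when unsuccessful. An unsuccessful agent $i$ follows the first rule that applies:

1. If another agent is flagged, she draws.
2. If she is flagged, or somebody rested in period 1, she rests.
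3. Otherwise she follows the schedule.

Derive beliefs from trembles of probability $\epsilon$ for successful agents and $e^{-1/\epsilon}$ for unsuccessful ones, with $\epsilon\to0$ along a subsequence on which all beliefs converge. The likelihood ratio of a public history, good state to bad, factors across agents. A flagged agent's factor at date $t$ is at least $\pi\epsilon^te^{1/\epsilon}$, which diverges. An unflagged agent's factor tends to $\rho^k$, where $k$ counts her disclosed draws. So an unsuccessful $i$ is certain of the good state if another agent is flagged, and otherwise has odds at most $\ell_i$.

It remains to check one-shot deviations. An agent who is certain wants to draw. If only $i$ is flagged, the others draw forever and reveal nothing, so she rests, as she would alone.

Suppose nobody is flagged and $t\ge2$. Play follows either the schedule or permanent rest, and $W_i(t)\ge0$ in both cases. After deviating, $i$ learns nothing from the others beyond their current actions. A deviation to resting therefore changes her value by $-W_i(t)$. A deviation to drawing changes it by $x_t-1+\mu y_t-W_i(t)<0$.

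Finally, resting in period 1 yields $\delta^2\ell_i(1-\rho^{n-1})/(1-\delta)\le(n-1)\mu\ell_i$, while drawing yields $W_i(1)$. ∎

To apply the lemma, take a period $d\ge t$ in which everyone rests. Let $z=\rho^N$, where $N$ counts all draws before $d$. Let $m$ count $i$'s draws in periods $t,\dots,d$. Let $R$ be $m$ plus the number of others' draws before $d$ that are not disclosed by the end of period $t$. Then
$$W_i(t)\ge(1-\ell_iz)\big[\delta^{d-t}\phi_i(z)R-m\big]+\delta^{d+1-t}W_i(d+1).\tag{2}$$
Indeed, through period $d$ each draw contributes at least $-(1-\ell_iz)$ to (1), and each rest contributes at least zero. The later terms sum to
$$\delta^{d+1-t}\Big[\frac{y_t-\ell_iz}{1-\delta}+W_i(d+1)\Big],$$
and $y_t=\ell_iz\rho^{-R}\ge\ell_iz(1+\pi R)$.

**Proposition 2.** *Suppose $\Phi>1$, and fix $z_0<1$ with $\Phi(z_0)>1$. With short periods there is a pure sequential equilibrium that explores. Conditional on the good state, its probability of producing a success tends to $1-z_0$.*

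*Proof.* Choose positive integers $m_i$, with sum $M$ and maximum $B$, such that $m_i<\phi_i(z_0)M$. This is possible by taking $m_i/M$ close to $\phi_i(z_0)/\Phi(z_0)$. A *reverse cascade* consists of $B$ periods, with agent $i$ drawing in the last $m_i$ of them, followed by a period in which everyone rests.

Let everyone draw in period 1 and rest in period 2. Then play $K$ reverse cascades, where $K$ is the largest integer with $\rho^{n+KM}\ge z_0$. As $\delta\to1$ we have $K\to\infty$ and $\rho^{n+KM}\to z_0$.

Apply (2) with $d$ the final period of the current reverse cascade. If $t=d$, then $R=m=0$. If $t<d$, none of its draws has been disclosed, so $R=M-m_i+m$. Since $m\le m_i$ and $\phi_i(z_0)<1$, the bracket in (2) is at least
$$\delta^B\phi_i(z_0)M-m_i.$$
With short periods this is positive and bounded away from zero. After the schedule ends, $W_i=0$. Backward induction therefore gives $W_i(t)\ge0$ for $t\ge2$, and $W_i(3)\to\infty$. Also $W_i(1)\ge-1+\delta^2W_i(3)\to\infty$, so Lemma 1 applies. ∎

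The condition $m_i<\phi_iM$ says that an agent's index is the largest share of the work she will accept. The group can explore when these shares add up to more than the whole.

The beliefs in Lemma 1 read even an unexpected rest as good news. Narayanan's constructions use a different rule. An unexpected draw convinces the others for good, and until then a rest is read as a record of failures. The criterion survives under this rule if agents randomize.

**Proposition 3.** *Suppose $\Phi>1$ and a public randomization device is available. With short periods there is an exploring weak perfect Bayesian equilibrium whose off-path beliefs follow Narayanan's rule.*

The proof is in Appendix A.2.

### 3.2 Existence of exploring cascades

For $T\in[0,\infty)^n$ let
$$S_T(s)=\sum_{j:\,T_j>s}T_j.$$
If $T$ lists the cutoffs of a cascade, this counts all draws, past and future, of the agents who work beyond date $s$. Call the indices *cascade feasible* if some $T\ne0$ satisfies
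$$T_i-s<\phi_i\,\big(S_T(s)-s\big)\qquad\text{for all }i\text{ and all }0\le s<T_i.\tag{C}$$
Condition (C) is unchanged by scaling $T$. The ratio $(T_i-s)/(S_T(s)-s)$ is nonincreasing in $s$ wherever $S_T$ is constant, so it is enough to check $s\in\{0,T_1,\dots,T_n\}$.

**Proposition 4.** *If a Nash equilibrium with a cascade outcome explores, its cutoffs satisfy (C). Conversely, if the indices are cascade feasible, then with short periods there is a cascade equilibrium, which is also sequential, in which every agent explores.*

*Proof.* Take an integer $0\le s<\tau_i$ and put $m=\tau_i-s$ and $R=S_\tau(s)-s$. In (1) at $t=s+1$, each of the first $m$ undiscounted terms is at most $\ell_i-1$. Each later one is at most $\ell_i(1-\rho^R)\le\ell_i\pi R$. Therefore
$$0\le W_i(s+1)\le\delta^{m-1}\big[\mu\ell_iR-(1-\ell_i)m\big].$$
So $m\le\phi_iR$, which forces $R\ge2$. Then $1-\rho^R<\pi R$, and the inequality is strict. This is (C).

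Conversely, let $T$ satisfy (C). Raising its zero coordinates to a small common value preserves (C), and so does a small perturbation that keeps ties. After scaling, we may assume that $T$ consists of positive integers. For some $\eta>0$,
$$\phi_i(S_T(s)-s)\ge(1+2\eta)(T_i-s)\quad\text{whenever }0\le s<T_i.$$
Take $\tau=\lfloor\epsilon/\pi\rfloor T$ and $z=\rho^{\sum_j\tau_j}$. Fix $\epsilon>0$ small enough that, with short periods,
$$\delta^{\max_j\tau_j}\phi_i(z)(1+2\eta)\ge(1+\eta)\phi_i\quad\text{for all }i.$$
By (2), $W_i(s+1)\ge(1-\ell_i)\eta(\tau_i-s)$ for $s<\tau_i$, and $W_i\ge0$ afterwards. In particular $W_i(1)\to\infty$, so Lemma 1 applies. ∎

**Example 1.** Let $n=2$. Condition (C) rules out a sole last explorer, so $T_1=T_2$, and a cascade is feasible exactly when both indices exceed $1/2$. Agents with indices $0.8$ and $0.4$ never explore in a cascade. With short periods they do explore in reverse cascades with $(m_1,m_2)=(2,1)$.

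**Example 2.** Let $n=2$, $\delta=0.99$, $\pi=0.01$, $\ell_1=\ell_2=0.45$ and $\tau=(4,4)$. With $m\in\{1,\dots,4\}$ draws left, (2) gives $W_i\ge0.39(m+4)-0.59m>\mu\ell_i$. So this is a cascade equilibrium, although neither agent would draw alone.

Example 2 shows that the underexploration claims in Narayanan (2022, Propositions 5 and 6) need a restriction on off-path behaviour. Their proofs assume that a last explorer receives the others' information whatever she does.

### 3.3 Comparison of cascades to other equilibria

Let $G_n$ be the supremum of $\Phi$ over groups of $n$ pessimists for which no cascade equilibrium explores at any period length. By Proposition 4, these are the groups whose indices are not cascade feasible. If all equilibria are allowed, the corresponding supremum is 1.

**Proposition 5.** *Let*
$$c=\max_{b>1}\frac{(1-1/b)^2}{2\ln b}=0.2036\ldots$$
*For every $n\ge2$,*
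$$c\ln n-1\le G_n\le c\ln n+4.$$

The lower bound uses a comparison argument of Collatz–Wielandt type.

**Lemma 2.** *Suppose $T^*\in(0,\infty)^n$, and each $i$ has some $s_i\in[0,T_i^*)$ with $T_i^*-s_i\ge\phi_iS_{T^*}(s_i)$. Then the indices are not cascade feasible.*

*Proof.* Scale any $T\ne0$ so that $T\le T^*$, with equality in some coordinate $i$. Then $S_T(s_i)\le S_{T^*}(s_i)$, so (C) fails at $(i,s_i)$. ∎

*Proof of Proposition 5.* For the lower bound, let $b\approx3.513$ attain $c$. For $j=0,1,\ldots$, let tier $j$ contain $\lfloor b^{2j}\rfloor$ agents of index $(1-1/b)^2b^{-2j}$. Keep the first $n$ agents. In tier $j$ set $T_i^*=b^{-j}$ and $s_i=b^{-j-1}$. Then
$$S_{T^*}(s_i)\le\sum_{l=0}^jb^l<\frac{b^j}{1-1/b},$$
so Lemma 2 applies. If $J$ tiers are complete, then $n<b^{2J+2}$, and
$$\Phi\ge(1-1/b)^2\Big(J-\frac1{b^2-1}\Big)>c\ln n-\frac{b-1}{b+1}.$$

For the upper bound, suppose the indices are not cascade feasible, and fix $\lambda\in(0,1)$.

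*Step 1: a maximal vector.* Let $\mathcal T$ be the set of $T\in[1,\infty)^n$ such that
$$T_i-s\le\lambda\phi_i(S_T(s)-s)\quad\text{whenever }1\le s<T_i.$$
It contains $(1,\dots,1)$. These inequalities pass to limits in $T$. This is immediate when $s$ is not a coordinate of the limit, and follows for other $s$ by right-continuity of $S_T$. So $\mathcal T$ is closed.

It is also bounded. Otherwise, some limit of vectors $T/\max_jT_j$ would satisfy the inequalities for all $0\le s<T_i$, and would satisfy (C) because $\lambda<1$. Choose $T\in\mathcal T$ maximizing $\sum_iT_i$, and write $S=S_T$.

*Step 2: almost every agent has a binding constraint.* Put $\psi(1)=0$ and
$$\psi(t)=\max_{1\le s<t}\frac{t-s}{S(s)-s}\qquad(1<t\le\max_jT_j).$$
The maximum is attained in $\{1,T_1,\dots,T_n\}$, and $\psi(t)/t$ is nondecreasing. Membership in $\mathcal T$ means that $\psi(T_i)\le\lambda\phi_i$ for all $i$. Call $i$ *slack* if this is strict.

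A slack agent below the top could be raised slightly without leaving $\mathcal T$. So could two slack agents at the top, raised together. To see this, note that raising coordinates only increases $S$. Moreover, at any $s$ below a raised coordinate some other coordinate also exceeds $s$, so the new $S(s)-s$ is at least 1. A raise of $\epsilon$ therefore increases a raised agent's largest ratio by at most $\epsilon$.

By maximality, at most one agent is slack. Hence
$$\lambda\Phi\le1+\sum_i\psi(T_i).\tag{3}$$

*Step 3: division into tiers.* Let $t_0=\max_iT_i$. While $t_{j-1}>1$, let $t_j\in\{1,T_1,\dots,T_n\}$ attain the maximum defining $\psi(t_{j-1})$. For $j\ge1$ put
$$R_j=S(t_j)-t_j,\qquad r_j=R_j/t_j,\qquad w_j=\sum_{i:\,t_j<T_i\le t_{j-1}}\psi(T_i).$$
The $r_j$ increase. Since $\psi(t_0)<1$, at least two coordinates exceed $t_1$, so $r_1\ge1$. Monotonicity of $\psi(t)/t$ gives
$$w_j\le\frac{\psi(t_{j-1})}{t_{j-1}}\big(S(t_j)-S(t_{j-1})\big)=\Big(1-\frac{t_j}{t_{j-1}}\Big)\frac{S(t_j)-S(t_{j-1})}{R_j}.$$
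Because $S(t_1)\ge t_0$, this gives $w_1\le1$. For $j\ge2$ we have $S(t_j)-S(t_{j-1})\le R_j-R_{j-1}$, so
$$w_j\le\Big(1-\frac{t_j}{t_{j-1}}\Big)\Big(1-\frac{R_{j-1}}{R_j}\Big)\le\Big(1-\sqrt{r_{j-1}/r_j}\Big)^2\le c\ln\frac{r_j}{r_{j-1}}.$$
The middle step is the inequality of arithmetic and geometric means, and the last is the definition of $c$.

*Step 4: summation.* The tiers $j\ge2$ with $r_j\le n$ contribute at most $c\ln n$, by telescoping. If there is a first $k$ with $r_k>n$, then $w_k\le1$. Each agent in a later tier has $\psi(T_i)\le t_k/R_k<1/n$, so those agents contribute less than 1 in total. Including $w_1$, we get $\sum_i\psi(T_i)\le c\ln n+3$. Substitute in (3) and let $\lambda\to1$. ∎

**Corollary 1.** *Fix $\mu$. For all large $n$ there is a group in which no cascade equilibrium explores at any period length, but in which, with short periods, a sequential equilibrium discovers the good state with conditional probability $1-O(1/\ln n)$.*

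*Proof.* Take the group from the lower bound. Since $1-\ell_i>\mu/(1+\mu)$, we have $\Phi(z)\ge z\mu\Phi/(1+\mu)$. Apply Proposition 2 with $z_0=2(1+\mu)/(\mu\Phi)$. ∎

The sum of indices is thus a poor guide to what cascades can do. The next result gives a statistic that is accurate to within a constant factor.

**Proposition 6.** *Let $h=\max_kk\phi_k$ and*
$$\kappa=\max_{0<\gamma<1}\gamma(1-\gamma)^{1/\gamma}=0.1303\ldots$$
*The indices are cascade feasible if $h>1$, and are not if $h\le\kappa$. Neither constant can be improved uniformly in $n$.*

*Proof.* If $k\phi_k>1$, set $T_i=1$ for $i\le k$ and $T_i=0$ otherwise. This satisfies (C).

Suppose $h\le\kappa$. Let $\gamma$ attain $\kappa$, and put $u=(1-\gamma)^{-1/\gamma}$, $T_k^*=k^{-\gamma}$ and $s_k=(1-\gamma)k^{-\gamma}$. Then
$$S_{T^*}(s_k)\le\int_0^{uk}v^{-\gamma}dv=uk^{1-\gamma}.$$
So $\phi_kS_{T^*}(s_k)\le\kappa uk^{-\gamma}=T_k^*-s_k$, and Lemma 2 applies.

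Indices all equal to $1/n$ have $h=\Phi=1$, so the first constant is sharp by Propositions 1 and 4. Appendix A.1 shows that the second is sharp. ∎

The condition $k\phi_k>1$ says that the $k$-th most optimistic agent would explore if she owned $k$ arms. Staggered exits can relax this requirement by a factor of at most $1/\kappa\approx7.7$. Staggered entry can relax it by an unbounded factor.

## 4 Discussion

**Exploration with contracts**: In Narayanan's contracting result the most optimistic agent acquires all $n$ payoff streams. She then strictly prefers to explore when $n\phi_1>1$. Since $\Phi\le n\phi_1$, with equality exactly under a common prior, a buyout enlarges the set of groups that can explore with short periods only if the agents disagree.

**Off-path beliefs**: All the impossibility results above hold for Nash equilibrium, so they survive any refinement. Together with Proposition 3, they show that the advantage over cascades does not depend on reading a rest as a success. However, both of my constructions keep a convinced agent convinced even if the agent who convinced her later rests. The refinement of Renault, Solan and Vieille (2025) excludes this. I do not know whether $\Phi>1$ remains sufficient under it.

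## References

Bolton, P. and Harris, C. (1999). Strategic experimentation. *Econometrica*, 67:349–374.

Brânzei, S. and Peres, Y. (2021). Multiplayer bandit learning, from competition to cooperation. *Conference on Learning Theory*. arXiv:1908.01135.

Dong, M. (2018). Strategic experimentation with asymmetric information. Working paper.

Elliott, M. and Golub, B. (2019). A network approach to public goods. *Journal of Political Economy*, 127:730–776.

Heidhues, P., Rady, S., and Strack, P. (2015). Strategic experimentation with private payoffs. *Journal of Economic Theory*, 159:531–551.

Hörner, J., Klein, N., and Rady, S. (2022). Overcoming free-riding in bandit games. *Review of Economic Studies*, 89:1948–1992.

Keller, G., Rady, S., and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica*, 73:39–68.

Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18:511–533.

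Narayanan, A. (2022). Social learning via actions in bandit environments. arXiv:2205.06107.

Renault, J., Solan, E., and Vieille, N. (2025). Strategic experimentation with private payoffs. arXiv:2512.06180.

Samuelson, P. A. (1954). The pure theory of public expenditure. *Review of Economics and Statistics*, 36:387–389.

## A Remaining proofs

### A.1 Sharpness of $\kappa$

I show that for $a\in(\kappa,1)$ the indices $\phi_i=a/i$ are cascade feasible when $n$ is large. Set
$$T_k=\exp\Big(-\frac{(\ln k)^2}{2\ln n}\Big)\quad(2\le k\le n),\qquad T_1=T_2,\qquad T_{n+1}=0.$$
Condition (C) holds if, for all $2\le k\le n$ and $i\le k$,
$$Q=\frac{i(T_i-T_{k+1})}{T_1+\dots+T_k-T_{k+1}}<a.$$
It suffices to show that $\limsup Q\le\kappa$ along any sequence of triples $(n,i,k)$ with $n\to\infty$. If $k$ stays bounded, $Q\to0$. So, passing to a subsequence, assume $k\to\infty$ and $\gamma_n=\ln k/\ln n\to\gamma\in[0,1]$.

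For $j\le k$ we have $T_j/T_k\le(k/j)^{\gamma_n}$, and $T_j/T_k\to v^{-\gamma}$ when $j/k\to v>0$. Divide the numerator and denominator of $Q$ by $kT_k$. By Fatou's lemma, the lower limit of the denominator is at least $\int_0^1v^{-\gamma}dv$. The numerator is at most
$$(i/k)^{1-\gamma_n}-(i/k)\,T_{k+1}/T_k\le1.$$
If $\gamma=1$, the integral diverges and $Q\to0$. If $\gamma<1$, then $T_{k+1}/T_k\to1$, and
$$\limsup Q\le(1-\gamma)\max_{0\le v\le1}(v^{1-\gamma}-v)\le\kappa,$$
since the middle expression equals $\gamma(1-\gamma)^{1/\gamma}$, or zero when $\gamma=0$. ∎

### A.2 Proof of Proposition 3

The construction has an unsuccessful agent mimic a successful one. That motive appears in Dong (2018), Narayanan (2022, Example 3) and Renault, Solan and Vieille (2025).

**Strategies.** Choose positive integers $m_i<\phi_iM$ with sum $M$. After scaling them and adding one to the largest, assume that a single agent, the *leader*, has the largest value $B$. Her index exceeds $B/M>1/n$. The others are *followers*. Constants $\epsilon,A,\beta,K$ will be fixed in that order, before letting $\delta\to1$.

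An agent who is certain of the good state draws forever. An unsuccessful agent who has convinced the others follows her single-agent optimum. Otherwise, unsuccessful agents play as follows.

- The *main phase* lasts $P$ periods, where $P$ is the largest multiple of $B$ with $\pi P\le\epsilon$. Agent $i$ draws in the last $m_i$ periods of each cycle of $B$ periods. The exception is that period $P$ is a *bluff period*, in which the leader draws only with probability $\beta$.
- If she draws in a bluff period, an *encore* follows. It starts with $p$ *solo* periods, in which only she draws. Next come $k$ *laps*, each consisting of one solo period and then $A$ periods in which everyone draws. A public lottery then adds one more lap with probability $\xi$. In a final *closing* period only the followers draw. Rests by followers do not alter an encore.
- Any rest by the leader starts the *stop phase*, in which everyone rests forever.

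On path the encore has $k=1$. Suppose a follower skips a draw in period $t$ of the main phase while the leader draws.

- If $t\le P/2$, the stop phase starts.
- If $P/2<t<P$, period $t+1$ is a bluff period in which followers rest, and its encore has $k=K$.
- If $t=P$, the encore has $k=K$ and $p=\xi=0$.

In the other encores $p$ and $\xi$ are chosen below, with $p$ bounded as $\delta\to1$.

**Values.** For an unsuccessful agent $i$ with odds $x$ and value $V$, let $L=\ell_i\rho^N$, where $N$ counts everyone's past draws. Then $x\ge L$, and $L=\ell_i-O(\epsilon)$ in all three phases. Put $Z=V-(x-L)/(1-\delta)$. Let $a\in\{0,1\}$ be her action, let primes denote next period's values, and take expectations under the bad state. Then
$$V=a(x-1)+\frac{\delta}{1-\delta}(x-\mathbb Ex')+\delta\,\mathbb EV'.$$
Equivalently,
$$Z=\mathbb E[f+\delta Z'],\qquad f=\frac{\delta(L-L')}{1-\delta}-a(1-L)-(1-a)(x-L).\tag{4}$$
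The first term of $f$ is $\mu L$ times the number of current draws, up to $O(\pi)$, and $f\le n$.

In the stop phase $x\le\ell_i$ and $Z=-(x-L)\le0$. A draw there changes the value by $x-1+\mu L<0$, so resting is optimal.

**The leader's incentives.** Followers have boundedly many undisclosed draws, so for the leader $x-L=O(\pi)$. Put $\chi=1-L-\mu L$ and $g=(n-1)\mu L-\chi$. For small $\epsilon$ both are positive and bounded away from zero.

Let $F_u$ count the followers due to draw at $u$. Resting at $t$ gives her $Z=\mu LF_t+O(\pi)$. Provided she is indifferent in bluff periods, (4) shows that her gain from drawing at $t$ is the expected discounted sum of
$$\mu LF_u-\chi+O(\pi)\tag{5}$$
over $u>t$, up to and including the next bluff or closing period.

Fix $A$ so that $Ag>4\chi$ throughout. In a bluff period her gain is
$$-p\chi+(k+\xi)(Ag-\chi)+g+o(1).$$
Choose $p$ so that at $\xi=0$ the leading part lies in $[-2\chi,-\chi)$. At $\xi=1$ it then exceeds $\chi$. The exact gain is affine in $\xi$, so some $\xi$ makes her exactly indifferent.

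In the $j$-th initial solo period her gain is then $j\chi+o(1)>0$. Within a lap it is at least $g+o(1)$. In the closing period a draw would leave her exploring alone with odds below the single-agent cutoff, so she rests.

In the main phase, $F_u+1$ is nondecreasing within a cycle and averages $M/B$. Since her index exceeds $B/M$, the terms (5) have a positive discounted sum over every final segment of a cycle, for small $\epsilon$ and short periods. So she prefers to draw before $P$.

**The followers' incentives.** In the main phase $x-L=O(\epsilon)$. Over a full cycle other than the last, $f$ sums to
$$\mu\ell_iM-(1-\ell_i)m_i-O(\epsilon).$$
For small $\epsilon$ this is positive and bounded away from zero.

After the leader draws in a bluff period $t>P/2$, the likelihood ratio of her actions is $\rho^{t-1}+(1-\rho^{t-1})/\beta$. This lies between $(1-e^{-\epsilon/2}-o(1))/\beta$ and $1/\beta$. Fix $\beta$ so small that every follower has $x-L>(A+1)n+1$ in encores. Each lap then contributes less than $-1$ to the sum of $f$, and each initial solo period contributes a negative amount. Hence $Z\le n-k+o(1)$ at the start of an encore. Also, $Z$ stays bounded in encores and bluff periods as $\delta\to1$.

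It follows that $Z\ge-C$ throughout the main phase, for a constant $C$ independent of $K$ and $\delta$. Moreover, $Z\to\infty$ uniformly over $t\le P/2$. There are three kinds of deviation to check.

1. *Skipping a draw in an encore.* This forgoes $x-1>0$ and her own signal, and does not change what she learns from others.

2. *Skipping a draw in the main phase.* For $t\le P/2$ this gives $Z\le n$. Later it gives $Z\le2n+\beta(n-K)+o(1)$, which is below $-C$ for large $K$.

3. *Making an unexpected draw.* She is then left with the single-agent value $V^a(x')$. The function $x-(1-\delta)V^a(x)$ is nondecreasing, because $V^a$ is a supremum of affine functions with slopes at most $1/(1-\delta)$. It equals $x$ up to the single-agent cutoff. Therefore
$$Z'\le-\frac{\min\{x',\,1/(1+\mu)\}-L'}{1-\delta}\le0.$$
So the deviation gives $Z\le n$, which suffices for $t\le P/2$. At any later opportunity the leader draws with probability at least $\beta$. In that event $x'/L'\ge\rho^{-P/2}\to e^{\epsilon/2}$, so the deviation gives $Z\to-\infty$.

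Thus no one-shot deviation is profitable with short periods. Beliefs follow Bayes' rule wherever it applies and Narayanan's rule elsewhere, and the leader draws in period 1. ∎
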